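# The sample complexity of finding asymptotically dependent groups in max-stable models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dimension reduction for multivariate extremes begins by deciding which groups of variables are asymptotically dependent. We determine how many observations this takes for i.i.d. data with unknown continuous margins and an arbitrary extreme value copula. For a group $h$, the answer is the harmonic mean of its $\chi$-plot divided by the square of its tail dependence coefficient. An explicit rank test, which selects its own threshold, controls false discoveries in finite samples. It succeeds with this many observations, up to a factor $C\log(\#h/\delta)$, where $\delta$ is the error probability and $C$ is absolute. A matching lower bound holds for every configuration of tail dependence coefficients, in the minimax sense over laws with comparable coefficients and with constants depending on $\#h$. A weak group added to a fixed model has worst-case detection boundary $(n\log n)^{-1/2}$ if it takes two existing groups to cover it, and $n^{-1+1/c}$ if it takes $c\geqslant3$. A group can therefore be detectable although none of its pairs is. The test rests on a shape constraint that the $\chi$-plot of every extreme value copula satisfies at all levels.

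**MSC 2020 subject classifications:** 62G32, 62H15, 62C20, 60G70.

**Keywords and phrases:** Angular measure, asymptotic dependence, detection boundary, dimension reduction, max-stable distribution, threshold selection.

## 1. Introduction

Extreme observations are scarce, and a joint tail in high dimension can rarely be estimated as a whole. Chautru (2015) proposed to look first for the possibly overlapping groups of variables that can be large together. These correspond to the faces of the simplex charged by the angular measure. Her experiments, run on max-stable samples, suggested that the difficulty depends on the arrangement of the groups more than on the dimension, that neighboring faces are the hardest to tell apart, and that hidden regular variation is involved. Her threshold was chosen heuristically and the statistical theory was left open. This raises a basic question: how many observations are needed to discover a given group, and how does this number depend on the other groups?

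We answer it for independent observations with continuous margins and an extreme value copula, the standard model for componentwise maxima. No parametric form, smoothness or sparsity is assumed. Let $u\chi_h(u)$ be the probability that all the variables of a group $h$ exceed their $(1-u)$-quantiles, and let $\chi_h=\chi_h(0+)$. The governing quantity is

$$I_h:=\chi_h^2\int_0^1\frac{du}{\chi_h(u)} .\tag{1}$$

We construct a rank test that retains a group with $\chi_h=0$ with probability at most $\delta$, and retains $h$ with probability at least $1-\delta$ once $nI_h\geqslant C\log(\#h/\delta)$, with $C$ absolute. Conversely, for any configuration of tail dependence coefficients, there are laws with comparable coefficients for which every test needs of order $\log(1/\delta)/I_h$ observations as $\delta\to0$. The constants in this converse depend on $\#h$. Since $I_h$ ranges between $\chi_h^2$ and $\chi_h$, groups of equal strength can differ polynomially in difficulty. What matters is how easily smaller groups imitate $h$ by being extreme at the same time.

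Many methods for finding the groups have appeared since 2015, among them those of Goix et al. (2017), Simpson et al. (2020), Meyer and Wintenberger (2024), Mourahib et al. (2025, 2026) and Butsch and Fasen-Hartmann (2026). Boulin and Bücher (2025) prove exact recovery in factor models with pure variables, for signals above $\sqrt{(\log d)/k}$ when $k$ exceedances are used. The closest nonparametric work is that of Chiapino et al. (2019). They observe that the empirical coefficient has a degenerate limit when $\chi_h=0$, and therefore take dependence as their null hypothesis. These papers work in a domain of attraction, which is more general than our setting, and they do not address optimality. For max-stable samples, the root-$n$ theory of Dombry et al. (2016) concerns interior parameters, whereas an absent group lies on the boundary. The closest boundary result is due to Tawn (1988), who found the normalization $\sqrt{n\log n}$ for score statistics at independence in bivariate parametric models. That rate is the first in our hierarchy, and all the others are polynomially faster.

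Several ideas are borrowed. The minimum over a group was used by Ledford and Tawn (1996), Peng (1999) and Draisma et al. (2004). Detecting dependence through a divergent integrated tail is the idea of Proposition 3.2 in Chautru (2015). The form of (1) is familiar from Hellinger calculations for sparse mixtures (Donoho and Jin, 2004; Cai and Wu, 2014). Our contributions are the shape constraint that makes a finite-sample test possible, the adaptive test itself, and lower bounds that stay within the max-stable class.

Section 2 fixes the notation and Section 3 gives the shape constraint. Section 4 presents the test, its optimality and the recovery of all maximal groups. Detection boundaries and examples follow in Section 5, and limitations are discussed in Section 6. Proofs are in the appendix.

## 2. Angular measures and max-stable models

Let $\mathbf X=(X_1,\dots,X_d)$ have unknown continuous margins $F_1,\dots,F_d$, and set

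$$Z_j:=\frac1{1-F_j(X_j)},\qquad Y_j:=-\frac1{\log F_j(X_j)}.$$

We observe $n$ independent copies of $\mathbf X$. By an *exponent measure* we mean a measure $\mu$ on $[0,\infty)^d\setminus\{\mathbf 0\}$, finite away from the origin, such that $\mu(sA)=s^{-1}\mu(A)$ for $s>0$. We denote by $\mathcal E_d$ the set of laws of $\mathbf X$ with an extreme value copula, that is, with

$$\mathbb P(\mathbf Y\leqslant \mathbf y)=\exp\{-\mu([\mathbf 0,\mathbf y]^c)\}\tag{2}$$

for an exponent measure satisfying $\mu\{y_j>1\}=1$ for all $j$. Then $\mathbf Y$ is distributed as the coordinatewise maximum of a Poisson process with intensity $\mu$, and $\mathbf Z$ is regularly varying with limit $\mu$ (Resnick, 1987, Chapter 5). If the masses $\mu\{y_j>1\}$ are merely positive, the right side of (2) still defines a law $P_\mu\in\mathcal E_d$. Its standardized exponent measure is obtained by rescaling the coordinates.

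As in Chautru (2015), $\mathcal H$ is the family of non-empty $g\subseteq\{1,\dots,d\}$ whose open face is charged by the angular measure. Equivalently, $\mu\{\mathbf y: y_j>0\Leftrightarrow j\in g\}>0$. Its maximal elements form $\mathcal H_{\max}$. For non-empty $h$ and $0<u\leqslant1$, put

$$G_h(u):=\mathbb P\Big(\min_{j\in h}Z_j\geqslant 1/u\Big),\qquad \chi_h(u):=\frac{G_h(u)}u,\qquad \chi_h:=\chi_h(0+)=\mu\Big\{\min_{j\in h}y_j>1\Big\}.$$

We call $u\mapsto\chi_h(u)$ the *$\chi$-plot* of $h$ (compare Coles et al., 1999). The group $h$ is *asymptotically dependent* if $\chi_h>0$, which happens exactly when $h$ is contained in an element of $\mathcal H$. We define $I_h$ by (1), with $I_h=0$ if $\chi_h=0$. The *cover number* $c(h)$ is the least number of elements of $\mathcal H$ whose union contains $h$.

Throughout, $m:=\#h\geqslant2$. We write $a\asymp_m b$ when $a/b$ lies between two positive constants depending only on $m$, and omit the subscript when the constants are absolute.

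## 3. Mixture model of the joint tail

The variables of $h$ may be large because of one Poisson point or because of several. Splitting the joint tail according to the number of points used gives a mixture whose components have a rigid shape.

**Theorem 3.1.** *For every law in $\mathcal E_d$ there are continuous, non-negative, non-decreasing functions $g_2,\dots,g_m$ on $(0,1]$ such that*

$$G_h(u)=\chi_h u+\sum_{c=2}^m g_c(u)\,u^c ,\qquad 0<u\leqslant1.\tag{3}$$

*They satisfy $g_c\equiv0$ for $c<c(h)$ and, with $b:=g_2(0+)$,*

$$b\leqslant g_2(u)\leqslant(1+3u)\,b.\tag{4}$$

In particular, $(\chi_h(u)-\chi_h)/u$ is non-negative and non-decreasing. It follows that $\chi_h^2\leqslant I_h\leqslant\chi_h$, and that the limit is bracketed at every level $u\leqslant1/2$:

$$2\chi_h(u)-\chi_h(2u)\leqslant\chi_h\leqslant\chi_h(u).$$

Now let $M:=\min_{j\in h}Z_j$. If $\chi_h=0$, then (3) gives $\mathbb P(M>xt\mid M>t)\leqslant x^{-2}$ for all $x,t\geqslant1$. Hence, at every threshold $t\geqslant 1$,

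$$\mathbb E(M/t\mid M>t)\ \begin{cases}\leqslant2&\text{if }\chi_h=0,\\ =+\infty&\text{if }\chi_h>0.\end{cases}\tag{5}$$

This is an analogue of the dichotomy in Proposition 3.2 of Chautru (2015). Here it needs no latent labels and no further rate assumption.

The next proposition shows how the other groups enter $I_h$. Related counts of independent causes determine the tail exponents of linear models in Das et al. (2022).

**Proposition 3.2.** *For every law in $\mathcal E_d$ and every $u\in(0,1]$,*

$$G_h(u)\asymp_m\max_{\pi}\prod_{B\in\pi}(\chi_Bu),$$

*where $\pi$ ranges over all partitions of $h$.*

**Remark 3.1.** Properties (3) and (4), with the stated monotonicity, are preserved under finite mixtures of copulas. The proof of Theorem 4.1 uses nothing else about the copula. That theorem therefore also holds for finite mixtures of extreme value copulas, which need not be max-stable.

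## 4. Statistical inference

### 4.1. A rank test with a data-driven threshold

The margins are removed by the rank transform $\widehat Z_{i,j}:=n/\#\{i':X_{i',j}\geqslant X_{i,j}\}$. The procedure has one integer parameter $\ell$, which sets the confidence level.

> **Algorithm 1.** Test of a group $h$
>
> **Input:** the sample, the group $h$, and an integer $\ell\geqslant1$ with $4\ell\leqslant n$.
>
> 1. Sort the values $\widehat M_i:=\min_{j\in h}\widehat Z_{i,j}$ as $\widehat M_{(1)}\geqslant\dots\geqslant\widehat M_{(n)}$.
> 2. Let $\widehat K$ be the smallest minimizer of $i^{2/5}\widehat M_{(i)}$ over $\ell\leqslant i\leqslant n$.
> 3. Let $\hat k$ be the largest of $\ell,2\ell,4\ell,\dots$ not exceeding $(\ell\widehat K)^{1/2}$.
> 4. Set $\hat\kappa:=\hat k^{-1}\sum_{\ell<i\leqslant\hat k}\widehat M_{(i)}/\widehat M_{(\hat k)}$.
>
> **Retain** $h$ if $\ \widehat M_{(\ell)}>3\widehat M_{(4\ell)}\ $ or if $\ \hat\kappa>2+\big\{(\ell/\hat k)\log(\hat k/\ell)\big\}^{1/2}$.

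The statistic $\hat\kappa$ is a trimmed version of the mean in (5). The exponent $2/5$ lies between $1/3$ and $1/2$, so Step 2 locates the level at which the terms with $c\geqslant3$ take over in (3). Step 3 moves far enough into the tail for these terms to be negligible.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let the law of $\mathbf X$ belong to $\mathcal E_d$, and let $\delta\in(0,1)$, $\ell\geqslant C\log(m/\delta)$ and $n\geqslant4\ell$.*

*(i) If $\chi_h=0$, Algorithm 1 retains $h$ with probability at most $\delta$.*

*(ii) If $nI_h\geqslant C\ell$, it retains $h$ with probability at least $1-\delta$.*

### 4.2. Optimality

The dependence on $I_h$ cannot be improved for any configuration of tail dependence coefficients.

**Theorem 4.2.** *Let $P\in\mathcal E_d$ satisfy $\chi_h(P)>0$. There are laws $P_0,P_1\in\mathcal E_m$, with coordinates indexed by $h$, such that:*

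*(i) $\chi_h(P_0)=0$, and $\chi_B(P_0)\asymp_m\chi_B(P)$ for all non-empty $B\subsetneq h$;*

*(ii) $\chi_B(P_1)\asymp_m\chi_B(P)$ for all non-empty $B\subseteq h$, and $I_h(P_1)\asymp_m I_h(P)$;*

*(iii) for every $n$, the two error probabilities of any test of $P_0$ against $P_1$ based on $n$ observations add up to at least $\tfrac12\exp\{-2nI_h(P)\}$.*

In this minimax sense, for fixed $m$ and $\delta\leqslant1/8$, the sample complexity is of order $\log(1/\delta)/I_h$. The lower bound applies even to a statistician who knows both candidate laws, margins included. Using ranks and estimating the threshold therefore cost only a constant factor.

### 4.3. Estimation of $\mathcal H_{\max}$

Fix $s\leqslant d$. Run Algorithm 1 on every $h$ with $2\leqslant\#h\leqslant s$, using

$$\ell_h:=\big\lceil C\{3\,\#h\log d+\log(1/\delta)\}\big\rceil,$$

where $C\geqslant4$ is as in Theorem 4.1. Discard $h$ if $4\ell_h>n$. Let $\widehat{\mathcal H}$ consist of the maximal sets among the singletons and the retained groups.

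**Corollary 4.3.** *For every law in $\mathcal E_d$, the following holds with probability at least $1-\delta$. Every retained group is asymptotically dependent, and every $h$ with $2\leqslant\#h\leqslant s$ and $nI_h\geqslant C\ell_h$ is retained. In particular, $\widehat{\mathcal H}=\mathcal H_{\max}$ if all non-singleton elements of $\mathcal H_{\max}$ meet these two conditions.*

*Conversely, take $P,P_0,P_1$ as in Theorem 4.2 and $\delta\leqslant1/2$. A procedure that recovers $\mathcal H_{\max}$ with probability at least $1-\delta$ under every product of $N$ factors equal to $P_0$ or $P_1$ requires*

$$n\geqslant\frac{\log\{N/(8\delta)\}}{2I_h(P)}.$$

These products have dimension $Nm$. For groups of bounded size, the factor $\log d$ is therefore also of the right order.

**Remark 4.1.** Non-maximal elements of $\mathcal H$ cannot be certified in $\mathcal E_d$. Write $\mathbf Y=\max_{g\in\mathcal H}\mathbf Y^{(g)}$, with one independent term per face. Choose $g'\in\mathcal H_{\max}$ containing $g$, and replace $\mathbf Y^{(g)}$ by $\max\{\mathbf Y^{(g)},\epsilon\|\mathbf Y^{(g)}\|_\infty\mathbf 1_{g'}\}$. The resulting vector is max-stable and charges only the maximal faces. It equals $\mathbf Y$ with probability tending to one as $\epsilon\to0$. So for a non-maximal $g\in\mathcal H$, a test of "$g\notin\mathcal H$" with level $\delta$ over $\mathcal E_d$ has power at most $\delta$.

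## 5. Detection boundaries

### 5.1. Adding a weak group

Fix a standardized exponent measure $\mu_0$ in dimension $d$ for which $\chi_h=0$, and let $c=c(h)\geqslant2$ be the corresponding cover number. Call an exponent measure $\nu$ a *perturbation* if $\nu\{\min_{j\in h}y_j>1\}>0$. Under $P_{\mu_0+\theta\nu}$ the group $h$ is asymptotically dependent, with $\chi_h$ of order $\theta$ as $\theta\to0$. Set

$$\theta_n^\star:=\begin{cases}(n\log n)^{-1/2}&\text{if }c=2,\\ n^{-1+1/c}&\text{if }c\geqslant3.\end{cases}$$

**Theorem 5.1.** *(i) For every perturbation $\nu$ and $\delta\in(0,1)$ there is $z<\infty$ such that, for all large $n$ and all $\theta\in[z\theta_n^\star,1]$, Algorithm 1 with $\ell=\lceil C\log(m/\delta)\rceil$ retains $h$ with probability at least $1-\delta$ under $P_{\mu_0+\theta\nu}$.*

*(ii) There is a perturbation $\nu$ such that the total variation distance between $P_{\mu_0}^{\otimes n}$ and $P_{\mu_0+\theta_n\nu}^{\otimes n}$ tends to zero whenever $\theta_n/\theta_n^\star\to0$.*

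Part (ii) holds for every such $\mu_0$, singular or not, and allows the use of all $d$ variables. The worst-case rate thus depends on the model only through the cover number.

### 5.2. Examples

*Overlapping groups.* The third scenario of Chautru (2015) has $\mathcal H=\{\{1,2\},\{2,3\},\{4\},\{5,6\}\}$. Theorem 5.1 gives the following boundaries.

| New group $h$ | $c(h)$ | Boundary |
|---|---|---|
| $\{1,2,3\}$ | 2 | $(n\log n)^{-1/2}$ |
| $\{1,3,4\}$ | 3 | $n^{-2/3}$ |
| $\{1,\dots,6\}$ | 4 | $n^{-3/4}$ |

Enlarging $\{5,6\}$ to $\{5,\dots,20\}$, as in her second scenario, changes none of them.

*Groups with undetectable pairs.* Let $\mu_0$ describe $m\geqslant3$ independent variables and let $h=\{1,\dots,m\}$, so that $c=m$. Take the perturbation built in Section A.5. Its bivariate margins are the perturbations built there for $m=2$. If

$$n^{-1+1/m}\ll\theta_n\ll(n\log n)^{-1/2},$$

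then each bivariate sample is asymptotically indistinguishable from an independent one, yet Algorithm 1 finds $h$. A search that first validates each pair on its own sample cannot attain the optimal rate.

*Large groups.* Let $Y_j=\max\{(1-\theta)Y_j',\theta Y_0'\}$, $1\leqslant j\leqslant m$, with independent unit Fréchet variables $Y_0',\dots,Y_m'$. For the whole group, $\chi_h=\theta$ and $\chi_h(u)\leqslant2\theta+u^{m-1}$ for $u\leqslant1/2$. Integrating up to $\theta^{1/(m-1)}/2$ gives $I_h\geqslant\theta^{1+1/(m-1)}/6$. Once $m\geqslant1+\log_2(1/\theta)$, a number of observations of order $\theta^{-1}\log(m/\delta)$ suffices. In this sense a larger group is easier to find, a form of the blessing of dimensionality discussed by Chautru (2015).

## 6. Discussion

For max-stable data, the minimax difficulty of finding a group can be read from its $\chi$-plot, and one rank procedure attains it for all configurations of tail dependence coefficients. Neighboring groups matter because their coincidences raise the $\chi$-plot above its limit. This gives a precise role to the hidden regular variation that Chautru (2015) suspected.

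The results have several limits. The level guarantee relies on (3) and (4), and is not claimed for general laws in a domain of attraction. A bivariate Gaussian copula with correlation in $(0,1)$, for instance, violates (3). Theorem 4.2 concerns the least favorable angular shapes, so particular laws may be easier, and its constants depend on the group size. The absolute constant of Theorem 4.1 has not been optimized or calibrated numerically. Finally, Corollary 4.3 examines up to $d^s$ groups. We do not know whether a much faster search can keep the same guarantees.

## Appendix

### A.1. Proofs of Theorem 3.1 and Proposition 3.2

We use the Marshall–Olkin model with the same extremal coefficients (see Schlather and Tawn, 2002). For non-empty $f\subseteq h$, let

$$w_f:=\mu\big\{\mathbf y:\{j\in h:y_j>1\}=f\big\}.$$

Then $\sum_{f\supseteq B}w_f=\chi_B$, and in particular $\sum_{f\ni j}w_f=1$. Give each $f$ with $w_f>0$ an independent clock that rings at an exponential time $\tau_f$ of rate $w_f$. Let $T$ be the first time at which the sets that have rung cover $h$.

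Put $s=-\log(1-u)$. For $A\subseteq h$, the probability that $Z_j<1/u$ for all $j\in A$ is $\exp(-s\sum_{f\cap A\neq\varnothing}w_f)$. This is also the probability that no element of $A$ is covered at time $s$. By inclusion–exclusion,

$$G_h(u)=\mathbb P(T\leqslant s).$$

*Proof of Theorem 3.1.* Select sets recursively. Let $j_i$ be the smallest element of $h\setminus(f_1\cup\dots\cup f_{i-1})$, and let $f_i$ be the first set containing $j_i$ to ring. Stop when $h$ is covered, after $c\leqslant m$ steps. The selected sets are distinct, and $c\geqslant c(h)$ because each of them lies in an element of $\mathcal H$. The element $j_i$ is first covered at time $t_i:=\tau_{f_i}$, so $T=\max_it_i$.

Fix a sequence $(f_1,\dots,f_c)$ and an ordering $t_{\sigma(1)}>\dots>t_{\sigma(c)}$ that occur together with positive probability. The sequence is selected exactly when $\tau_f>t_i$ for all $i$ and all $f\neq f_i$ containing $j_i$. Those constraints that involve two selected clocks are implied by the ordering. Integrating out the other clocks, the density of $(t_1,\dots,t_c)$ on the ordered region is proportional to

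$$\exp\Big(-\sum_fw_f\max\{t_i:j_i\in f\}\Big)=\exp\Big(-\sum_{i=1}^ca_iD_i\Big).$$

Here $\max\varnothing=0$, $D_i=t_{\sigma(i)}-t_{\sigma(i+1)}$ with $t_{\sigma(c+1)}=0$, and $a_i$ is the total weight of the sets meeting $\{j_{\sigma(1)},\dots,j_{\sigma(i)}\}$. Thus $a_1=1$ and $1\leqslant a_i\leqslant i$. Conditionally on the sequence and the ordering, $T=\sum_iD_i$ is a sum of independent exponential variables with rates $a_i$. Let $\Phi$ be its conditional distribution function.

An exponential variable of rate $a_i\leqslant i$ dominates one of rate $i$ in the likelihood ratio order. This order is preserved by sums of independent variables with log-concave densities, and it implies that the ratio of the distribution functions is non-decreasing (Shaked and Shanthikumar, 2007, Theorems 1.C.9 and 1.C.1). The sum with rates $1,\dots,c$ is distributed as the maximum of $c$ standard exponential variables, whose distribution function is $(1-e^{-s})^c=u^c$. Hence $\Phi(s)/u^c$ is non-decreasing.

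The case $c=1$ has probability $w_h=\chi_h$, and then $\Phi(s)=u$. Summing over the finitely many sequences and orderings gives (3).

When $c=2$, we have $\Phi(s)\leqslant a_2s^2/2$, and $\Phi(s)/u^2$ is non-decreasing from $a_2/2\geqslant1/2$ to $1$. For $u\leqslant1/2$, the bound $s\leqslant u+u^2$ gives $\Phi(s)/u^2\leqslant(1+3u)a_2/2$. For $u>1/2$ the same holds because the right side exceeds $1$. Summing proves (4). □

*Proof of Proposition 3.2.* The event that some set containing $B$ has rung by time $s$ has probability $1-e^{-\chi_Bs}\geqslant\chi_Bu$. These events are increasing in the independent indicators $\mathbb I\{\tau_f\leqslant s\}$. By Harris' inequality, $G_h(u)\geqslant\prod_{B\in\pi}(\chi_Bu)$ for every $\pi$.

Conversely, on $\{T\leqslant s\}$, group the elements of $h$ by the clock that first covers them. This gives a partition whose blocks lie in distinct sets that have rung. A union bound yields $G_h(u)\leqslant\sum_\pi\prod_{B\in\pi}(\chi_Bs)$, and $s\leqslant2u$ when $u\leqslant1/2$. When $u>1/2$, the partition into singletons already contributes $u^m\geqslant2^{-m}$. □

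### A.2. Proof of Theorem 4.1

We drop the subscript $h$. In this section $C$ denotes an absolute constant that may change from line to line.

**Step 1. Two regimes.** Set $q(u)=\chi u+bu^2$ and $r(u)=\sum_{c\geqslant3}g_c(u)u^c$. By Theorem 3.1,

$$q+r\leqslant G\leqslant(1+3u)q+r,$$

$b\leqslant1$, and both $G(u)/u$ and $r(u)/u^3$ are non-decreasing and at most $1$. The function $G$ is continuous and positive on $(0,1]$, hence strictly increasing.

If $q\equiv0$, put $u_*=0$. Otherwise $r(u)/\{uq(u)\}$ is non-decreasing, and we put $u_*=\sup\{u\leqslant1:r(u)\leqslant q(u)\}>0$. For $u\leqslant u_*$ we have $r(u)\leqslant(u/u_*)q(u)$, so

$$q(u)\leqslant G(u)\leqslant(1+4u/u_*)\,q(u),\qquad 0<u\leqslant u_*.\tag{A.1}$$

If $u_*<1$, then $r\leqslant G\leqslant5r$ on $[u_*,1]$. Therefore, for $0<u\leqslant u'\leqslant 1$,

$$\frac{G(u')}{G(u)}\leqslant5\Big(\frac{u'}u\Big)^2\ \text{ if }u'\leqslant u_*,\qquad \frac{G(u')}{G(u)}\geqslant\frac15\Big(\frac{u'}u\Big)^3\ \text{ if }u\geqslant u_*.\tag{A.2}$$

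Let $K_*=nG(u_*)$. If $\chi>0$, also let $\lambda=n\chi^2/b\in(0,\infty]$. We always have $\chi(u)\geqslant\chi+bu$. For $u>u_*$ we have $\chi(u)\geqslant r(u)/u\geqslant(u/u_*)^2(\chi+bu_*)$. Hence

$$\int_0^1\frac{du}{\chi(u)}\leqslant\int_0^{u_*}\frac{du}{\chi+bu}+\frac{u_*}{\chi+bu_*}\leqslant2\int_0^{u_*}\frac{du}{\chi+bu}.$$

Since $n\chi u_*\leqslant K_*$, this gives

$$nI\leqslant2\lambda\log(1+K_*/\lambda)\leqslant2K_*,\tag{A.3}$$

where the middle term is read as $2K_*$ if $\lambda=\infty$.

**Step 2. Ranks.** Let $U_{i,j}=1/Z_{i,j}$ and $T_i=\max_{j\in h}U_{i,j}$. The $T_i$ have distribution function $G$. Write $t_1<\dots<t_n$ for their order statistics, and put $v_i=nG(t_i)$ and $\hat t_i=1/\widehat M_{(i)}$. Define

$$N_j(x)=\#\{i:nU_{i,j}\leqslant x\}\quad(j\in h),\qquad N_0(x)=\#\{i:nG(T_i)\leqslant x\}.$$

Each of these is binomial with mean $x$. Let $\eta\leqslant1/100$ be an absolute constant, chosen in Step 5, and let $\mathcal A$ be the event that

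$$|N_j(x)-x|\leqslant\eta\,\ell^{1/3}(x\vee\ell)^{2/3}\quad\text{for all }x\in[0,n]\text{ and }j\in h\cup\{0\}.$$

By Bernstein's inequality, this bound with $\eta/4$ in place of $\eta$ fails at a given integer $x$ and index $j$ with probability at most $2\exp\{-\eta^2\ell^{2/3}(x\vee\ell)^{1/3}/C\}$. Sum over the integers, and pass to real $x$ by monotonicity, which is possible for $\ell\geqslant2/\eta$. Once $\eta$ is fixed, this gives $\mathbb P(\mathcal A^c)\leqslant Cme^{-\ell/C}$. The constants in the deterministic bounds below do not depend on $\eta$.

Almost surely $n/\widehat M_i=\max_jN_j(nU_{i,j})$, which lies between $\min_jN_j(nT_i)$ and $\max_jN_j(nT_i)$, with $j$ ranging over $h$. Both bounds are non-decreasing in $T_i$, so they pass to order statistics. Also $N_0(v_i)=i$ and $nt_i\geqslant v_i$. On $\mathcal A$ we obtain, for all $i\geqslant\ell$,

$$\Big|\frac{v_i}i-1\Big|\leqslant2\eta,\qquad\Big|\frac{\hat t_i}{t_i}-1\Big|\leqslant2\eta\Big(\frac\ell{nt_i}\Big)^{1/3}\leqslant3\eta.\tag{A.4}$$

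**Step 3. The selected threshold.** Put $K=K_*\vee\ell$. We claim that on $\mathcal A$,

$$\widehat K\asymp K,\qquad\text{hence}\qquad\hat k\asymp\sqrt{\ell K}.\tag{A.5}$$

Let $\varphi(u)=u/G(u)^{2/5}$ and $\bar u=G^{-1}(K/n)\geqslant u_*$. The index $\widehat K$ maximizes $\hat t_i/i^{2/5}$, and $\hat t_i/i^{2/5}\asymp n^{-2/5}\varphi(t_i)$ by (A.4). Since $1\leqslant u'/u\leqslant G(u')/G(u)$ for $u\leqslant u'$, we have $\varphi(t_{\lceil K\rceil})\asymp\varphi(\bar u)$. Thus $\varphi(t_{\widehat K})\geqslant\varphi(\bar u)/C$.

If $t_{\widehat K}\geqslant\bar u$, then (A.2) gives $\varphi(t_{\widehat K})\leqslant C\varphi(\bar u)(K/v_{\widehat K})^{1/15}$, so $K\leqslant v_{\widehat K}\leqslant CK$.

If $t_{\widehat K}<\bar u$, then $v_{\widehat K}<K$. Either $K=\ell\leqslant\widehat K$, or $\bar u=u_*$. In the latter case (A.2) gives $\varphi(t_{\widehat K})\leqslant C\varphi(\bar u)(v_{\widehat K}/K)^{1/10}$, so $v_{\widehat K}\geqslant K/C$. This proves (A.5).

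On $\mathcal A$, the dyadic index $\hat k$ therefore belongs to a deterministic set $\mathcal G\subseteq\{\ell,\dots,n\}$ with at most $C$ elements.

**Step 4. A distribution-free statistic.** For $2\ell\leqslant k\leqslant n$, set

$$\kappa^0(k)=\frac1k\sum_{\ell<i\leqslant k}\sqrt{v_k/v_i},\qquad\Delta(k)=\sqrt{\frac\ell k\log\frac k\ell},\qquad D=2\sqrt{k/\ell}.$$

The ratios $v_i/v_k$, $i<k$, are distributed as the order statistics of $k-1$ uniform variables. So $S_k=\sum_{i<k}\min(\sqrt{v_k/v_i},D)$ is distributed as a sum of $k-1$ independent variables in $[1,D]$. Each has mean $2-1/D$ and second moment $1+2\log D\leqslant C\log(k/\ell)$. By Bernstein's inequality, $|S_k-\mathbb ES_k|\leqslant k\Delta(k)/2$ with probability at least $1-2e^{-\ell/C}$.

On $\mathcal A$, no term with $i>\ell$ is truncated, so $S_k-\ell D\leqslant k\kappa^0(k)\leqslant S_k+1$. A union bound over $\mathcal G$ now gives an event $\mathcal A'\subseteq\mathcal A$, of probability at least $1-Cme^{-\ell/C}$, on which

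$$2-C\Delta(\hat k)\leqslant\kappa^0(\hat k)\leqslant2+\Delta(\hat k)/2\qquad\text{if }\hat k\geqslant2\ell.\tag{A.6}$$

This probability is at least $1-\delta$ if the constant in the theorem is large enough. We work on $\mathcal A'$ from now on, and write $k=\hat k$ and $\Delta=\Delta(\hat k)$.

We also need a sharper bound on the effect of ranks. Suppose that $k\geqslant2\ell$ and that $G(t_i)\leqslant At_i^2$ for $\ell\leqslant i\leqslant k$. Since $n\geqslant\widehat K\geqslant k^2/\ell$, we have $nt_i\geqslant k\sqrt{v_i/(A\ell)}$. Put $e_i=(\ell/k)^{1/2}(k/i)^{1/6}$. Then (A.4) and $\sum_{i\leqslant k}(k/i)^{2/3}\leqslant3k$ give

$$\Big|\frac{\hat t_k/\hat t_i}{t_k/t_i}-1\Big|\leqslant C\eta A^{1/6}e_i\quad(\ell\leqslant i\leqslant k),\qquad\frac1k\sum_{\ell<i\leqslant k}\sqrt{\frac{v_k}{v_i}}\;e_i\leqslant C\Delta.\tag{A.7}$$

**Step 5. Proof of (i).** If $\chi=0$, then $G(u)/u^2$ is non-decreasing and at most $1$. Hence $t_{i'}/t_i\leqslant\sqrt{v_{i'}/v_i}$ for $i\leqslant i'$, and (A.4) gives $\hat t_{4\ell}/\hat t_\ell<3$. If $k=\ell$, then $\hat\kappa=0$. Otherwise, (A.6) and (A.7) with $A=1$ give

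$$\hat\kappa\leqslant2+\Delta/2+C\eta\Delta.$$

Choose $\eta$ so that $C\eta\leqslant1/2$. Then $h$ is not retained.

**Step 6. Proof of (ii).** Assume $nI\geqslant C_0\ell$, where $C_0$ is large. The constants $C$ do not depend on $C_0$. By (A.3), $K_*\geqslant C_0\ell/2$. By (A.2), whenever $v_i\leqslant K_*$,

$$t_i\leqslant u_*\qquad\text{and}\qquad t_i/u_*\leqslant\sqrt{5v_i/K_*}.\tag{A.8}$$

*Case $\lambda\geqslant100\ell$.* We have $n\chi t_{4\ell}\leqslant v_{4\ell}\leqslant5\ell$, so $bt_{4\ell}/\chi\leqslant5\ell/\lambda\leqslant1/20$. For large $C_0$, (A.1) and (A.8) then give $v_{4\ell}\leqslant1.1\,n\chi t_{4\ell}$. Since $v_\ell\geqslant n\chi t_\ell$, it follows from (A.4) that

$$\frac{\hat t_{4\ell}}{\hat t_\ell}\geqslant\frac{0.97}{1.03}\cdot\frac{0.98}{1.02}\cdot\frac4{1.1}>3.$$

So $h$ is retained.

*Case $\lambda<100\ell$.* By (A.5), for large $C_0$ we have $k\geqslant2\ell$, $v_k\leqslant K_*$ and $\log(k/\ell)\geqslant\frac13\log(K_*/\ell)$. By (A.8), $t_k/u_*\leqslant C\sqrt{\ell/k}$.

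For $\ell\leqslant i\leqslant k$, put $\epsilon_i=\chi/(bt_i)$. Then $nq(t_i)=\lambda(\epsilon_i^{-1}+\epsilon_i^{-2})$, and $nq(t_i)\asymp i$ by (A.1) and (A.4). As $\lambda\leqslant100\,i$, we obtain $\epsilon_i\asymp\sqrt{\lambda/i}$. In particular $\epsilon_i\leqslant C$ and $\epsilon_k\leqslant C\sqrt{\ell/k}$. Moreover $G(t_i)\leqslant5b(1+\epsilon_i)t_i^2\leqslant Ct_i^2$, so (A.7) applies.

By (A.1),

$$\frac{t_k^2}{t_i^2}\geqslant\frac{v_k}{v_i}\cdot\frac{1+\epsilon_i}{(1+\epsilon_k)(1+4t_k/u_*)}.$$

Take square roots, and use (A.7) and $\sqrt{\ell/k}\leqslant e_i$, to get

$$\frac{\hat t_k}{\hat t_i}\geqslant\sqrt{\frac{v_k}{v_i}}\Big(1+\frac1C\sqrt{\frac\lambda i}-Ce_i\Big).$$

Summing over $\ell<i\leqslant k$ and applying (A.6) and (A.7),

$$\hat\kappa\geqslant2-C\Delta+\frac1C\sqrt{\frac\lambda k}\log\frac k\ell=2+\Delta\Big(\frac1C\sqrt{\frac{\lambda\log(k/\ell)}\ell}-C\Big).$$

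Finally, $1+K_*/\lambda\leqslant(K_*/\ell)(1+\ell/\lambda)$, so (A.3) gives $C_0\ell/2\leqslant\lambda\log(K_*/\ell)+\ell$. Thus $\lambda\log(k/\ell)\geqslant(C_0/2-1)\ell/3$. For large $C_0$ we get $\hat\kappa>2+\Delta$, and $h$ is retained. □

### A.3. Hiding a group among coincidences

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following standard facts (Tsybakov, 2009, Section 2.4). The quantity $H^2$ is at most the chi-square divergence and at most twice the total variation distance. It is subadditive over products and does not increase under measurable maps. The total variation distance is at most $H$. The two errors of any test based on $n$ observations add up to at least $\frac12(1-H^2/2)^{2n}$.

The lower bounds represent each new Poisson point as the maximum of several points that the original model could have produced separately.

**Lemma A.1.** *Let $\Pi_1,\dots,\Pi_c$ be independent Poisson processes with finite intensities $\nu_i$ of masses $\beta_i>0$. Let $\Gamma$ be a probability law on $c$-tuples with $\Gamma\leqslant A\bigotimes_i(\nu_i/\beta_i)$. Independently, draw a Poisson$(\alpha)$ number of independent tuples from $\Gamma$, and add their $i$-th entries to $\Pi_i$. The joint laws $L$ before and $L_\alpha$ after this operation satisfy*

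$$H^2(L,L_\alpha)\leqslant\min\Big\{2\alpha,\ 4A^2\alpha^2\prod_i(1+1/\beta_i)\Big\}.$$

*Proof.* The first bound holds because nothing is added with probability $e^{-\alpha}$.

Let $L^+$ be the law obtained by adding exactly one tuple. Adding one independent point of law $\nu_i/\beta_i$ to $\Pi_i$ produces a law with density $\#\Pi_i/\beta_i$. Hence $dL^+/dL\leqslant A\prod_i(\#\Pi_i/\beta_i)$, and the second moment of this density is at most $A^2\prod_i(1+1/\beta_i)$. For $L'=e^{-\alpha}L+(1-e^{-\alpha})L^+$, the chi-square bound gives

$$H^2(L,L')\leqslant A^2\alpha^2\prod_i(1+1/\beta_i).$$

Two or more tuples are drawn with probability at most $\alpha^2/2$, so $H^2(L',L_\alpha)\leqslant\alpha^2$. The triangle inequality and $A\geqslant1$ conclude the proof. □

From here on, $x$ ranges over $\{2^a:a\in\mathbb Z\}$.

**Lemma A.2.** *Let $\mu_0$ be an exponent measure in dimension $d$ with $\mu_0\{y_j>1\}\geqslant1$ for all $j$. Let $\mathbf W\neq\mathbf 0$ be a random vector in $[0,R]^d$, and let $\nu(\cdot)=\int_0^\infty\mathbb P(\mathbf W/v\in\cdot)\,dv$. For each $x$, let $V_x$ be uniform on $(x,2x]$ and independent of $\mathbf W$. Suppose that $\mathbf W/V_x$ is distributed as the coordinatewise maximum of a tuple with law*

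$$\Gamma_x\leqslant A\bigotimes_i(\nu_{x,i}/\beta_{x,i}),$$

*where the measures $\nu_{x,i}$ have finite masses $\beta_{x,i}>0$ and $\sum_{x,i}\nu_{x,i}\leqslant\mu_0/2$. Then, for $\theta>0$,*

$$H^2(P_{\mu_0},P_{\mu_0+\theta\nu})\leqslant\sum_x\min\{1,de^{-x/(2R)}\}\,\min\Big\{2\theta x,\ 4A^2\theta^2x^2\prod_i(1+1/\beta_{x,i})\Big\}.$$

*Proof.* Split the Poisson process of intensity $\mu_0$ into independent processes $\Pi_{x,i}$ with intensities $\nu_{x,i}$, and a remainder with coordinatewise maximum $\mathbf Y'$. At each scale $x$, add a Poisson$(\theta x)$ number of tuples of law $\Gamma_x$. The overall maximum has law $P_{\mu_0}$ before these additions and $P_{\mu_0+\theta\nu}$ after them.

The coordinates added at scale $x$ are at most $R/x$. The overall maximum is therefore unchanged if we make the additions only at scales where $\min_jY_j'<R/x$. The remainder has intensity at least $\mu_0/2$, so this event has probability at most $de^{-x/(2R)}$.

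Condition on $\mathbf Y'$, which has the same law in both experiments. Apply Lemma A.1 at each scale where additions are made, and use subadditivity over the independent scales. Averaging over $\mathbf Y'$ and passing to the overall maximum gives the bound. □

### A.4. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Quantities with no law specified refer to $P$, and $C_m$ depends only on $m$.

For non-empty $B\subsetneq h$, define an exponent measure $\nu_B$ on the face $B$ of $[0,\infty)^h$ as follows. In the coordinates $a_j=1/y_j$, $j\in B$, it has density

$$\|\mathbf a\|_\infty^{1-\#B}\ \mathbb I\{\max_ja_j\leqslant4\min_ja_j\}.$$

The cube $(1/4,1)^B$ has mass at least $(3/4)^m$, and $(0,4)^B$ has mass at most $4m$. So $\nu_B\{\min_{j\in B'}y_j>1\}\in[(3/4)^m,4m]$ for every non-empty $B'\subseteq B$.

Let $\xi_j$, $j\in h$, be independent and uniform on $[1,2]$. Let $\nu$ be associated with $\mathbf W=(1/\xi_j)_{j\in h}$ as in Lemma A.2. For a constant $\varepsilon\in(0,1]$ depending only on $m$, chosen below, set

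$$\mu_0=\sum_{\varnothing\neq B\subsetneq h}\chi_B\nu_B,\qquad P_0=P_{\mu_0},\qquad P_1=P_{\mu_0+\varepsilon\chi_h\nu}.$$

Since $\chi_{\{j\}}=1$, the marginal masses of both exponent measures lie in $[1,C_m]$. By homogeneity, standardization changes the tail coefficients by factors depending only on $m$. Also $\sum_{B\subseteq B'\subseteq h}\chi_{B'}\asymp_m\chi_B$. This proves (i) and the first claim of (ii). The claim about $I_h$ follows from Proposition 3.2.

For $x\leqslant1$, let $\pi_x$ maximize $\prod_{B\in\pi}(\chi_Bx)$ among partitions of $h$ with at least two blocks, and call the maximum $J(x)$. For $x>1$, let $\pi_x$ be the partition into singletons. For $B\in\pi_x$, let $\nu_{x,B}$ have constant density $\frac14\chi_B(4x)^{1-\#B}$ on the cube $\mathbf a\in(x,4x]^B$. Its mass is $\beta_{x,B}=(3/4)^{\#B}\chi_Bx$.

We have $\nu_{x,B}\leqslant\chi_B\nu_B/4$, and each point lies in at most two of the cubes. Hence $\sum_{x,B}\nu_{x,B}\leqslant\mu_0/2$. Given $V_x$, the variables $V_x\xi_j$ are independent, with densities at most $1/x$ supported in $(x,4x]$. Cutting $\mathbf W/V_x$ along the blocks of $\pi_x$ therefore gives a tuple that satisfies the hypothesis of Lemma A.2 with $A=3^m$ and $R=1$.

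In that lemma, take $\theta=\varepsilon\chi_h$. A scale $x\leqslant1$ contributes at most

$$C_m\varepsilon\,\frac{\chi_h^2x^2}{\max\{\chi_hx,J(x)\}}\leqslant C_m\varepsilon\,\frac{\chi_h^2\,x}{\chi_h(x)}\leqslant C_m\varepsilon\,\chi_h^2\int_{x/2}^x\frac{du}{\chi_h(u)}.$$

The first inequality is Proposition 3.2, and the second uses the monotonicity of the $\chi$-plot. The scales $x>1$ together contribute at most

$$C_m\varepsilon\chi_h^2\sum_{x>1}x^2e^{-x/2}\leqslant C_m\varepsilon I_h.$$

Thus $H^2(P_0,P_1)\leqslant C_m\varepsilon I_h$, with $C_m$ independent of $\varepsilon$. Choose $\varepsilon$ so that $H^2(P_0,P_1)\leqslant I_h$. Since $I_h\leqslant1$, we have $1-I_h/2\geqslant e^{-I_h}$, and (iii) follows. □

*Proof of Corollary 4.3.* Apply Theorem 4.1 to each $h$ with error probability $\delta d^{-2\#h}$. These probabilities add up to at most $\delta$. The condition $nI_h\geqslant C\ell_h$ implies $n\geqslant4\ell_h$, so no group satisfying it is discarded. This proves the first part.

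For the converse, choose each of the $N$ factors by an independent fair coin. Recovering $\mathcal H_{\max}$ determines all the coins. The posterior law of the coins is a product, so by Theorem 4.2 the probability of guessing them all is at most $(1-\frac14e^{-2nI_h(P)})^N$. If this is at least $1-\delta$, then

$$\frac N4e^{-2nI_h(P)}\leqslant-\log(1-\delta)\leqslant2\delta,$$

which is the stated bound. □

### A.5. Proof of Theorem 5.1

Here constants may depend on $\mu_0$, $\nu$ and $d$, and $\theta\leqslant1$. Put $\psi(\theta)=\theta^2\log(1+1/\theta)$ if $c=2$, and $\psi(\theta)=\theta^{c/(c-1)}$ otherwise. This function is increasing. For fixed $z>0$, $n\psi(z\theta_n^\star)$ converges to $z^2/2$ or to $z^{c/(c-1)}$ respectively.

*(i)* Under $P_{\mu_0+\theta\nu}$ we have $\chi_h\geqslant\theta/C$. Every partition of $h$ with fewer than $c$ blocks has a block $B$ whose coefficient vanishes under $\mu_0$. For that block, $\chi_B\leqslant C\theta$ under the perturbed law. Proposition 3.2 then gives $\chi_h(u)\leqslant C(\theta+u^{c-1})$, so

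$$I_h\geqslant\frac{\theta^2}C\int_0^1\frac{du}{\theta+u^{c-1}}\geqslant\frac{\psi(\theta)}C.$$

The claim follows from Theorem 4.1.

*(ii)* Choose a partition $B_1,\dots,B_c$ of $h$ with $\chi_{B_i}>0$ under $\mu_0$. For large $R$, each cone

$$\mathcal C_i=\Big\{\mathbf y:0<\|\mathbf y\|_\infty\leqslant R\min_{j\in B_i}y_j\Big\}$$

is charged by $\mu_0$. By homogeneity, the restriction of $\mu_0$ to $\mathcal C_i$ equals $\gamma_i\int_0^\infty\mathbb P(\mathbf W_i/v\in\cdot)\,dv$, where $0<\gamma_i\leqslant1$, $\min_{j\in B_i}W_{i,j}=1$ and $\|\mathbf W_i\|_\infty\leqslant R$.

Take the $\mathbf W_i$ independent, together with independent variables $\xi_i$ uniform on $[1,2]$. Set $\mathbf W=\max_i\mathbf W_i/\xi_i$ and define $\nu$ as in Lemma A.2. Since $\min_{j\in h}W_j\geqslant1/2$, this is a perturbation.

Let

$$\nu_{x,i}=\frac{\gamma_i}{4c}\int_x^{4x}\mathbb P(\mathbf W_i/v\in\cdot)\,dv,\qquad\text{so that}\qquad\beta_{x,i}=\frac{3\gamma_ix}{4c}.$$

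Each $v$ lies in two of the intervals $(x,4x]$, so $\sum_{x,i}\nu_{x,i}\leqslant\mu_0/2$. As in Section A.4, the tuple $(\mathbf W_i/(V_x\xi_i))_{i\leqslant c}$ satisfies the hypothesis of Lemma A.2 with $A=3^c$. Therefore

$$H^2(P_{\mu_0},P_{\mu_0+\theta\nu})\leqslant C\sum_{x\leqslant1}\min\{\theta x,\theta^2x^{2-c}\}+C\theta^2\leqslant C\psi(\theta),$$

where the sum is split at $x=\theta^{1/(c-1)}$. If $\theta_n/\theta_n^\star\to0$, then $n\psi(\theta_n)\to0$. By subadditivity, the Hellinger distance between the laws of the two samples tends to zero, and so does their total variation distance. □
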